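# How many different time delays are needed for nearly in-phase synchronization of an oscillator network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed feedback can bring a network of nearly identical oscillators exactly in phase, provided that every oscillator has its own time delay. We ask how far the number of different delays can be reduced if a small phase spread is tolerated. We use the reduced phase model of Novičenko and Ratas, with constant delays, known bounded frequencies, and a connected undirected network of $N$ nodes whose edge weights are at least 1. For an odd coupling function, the coupling strength needed on trees is, in the worst case, of order $N^2$ with one delay, of order $\log N$ with two, and independent of $N$ with three. The spacing of the delays matters: with a common gain and equally spaced delays, a size-independent coupling strength requires at least of order $\log N/\log\log N$ values. For an odd coupling function and arbitrary topology, $O(\log\log N)$ unevenly spaced delays suffice. If the tolerance is below a network-dependent value, $O(\log^*N)$ delays suffice, where $\log^*$ is the iterated logarithm, and the coupling function need not be odd.

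## I. Introduction

Oscillators with different natural frequencies can lock when they are coupled strongly enough [1], but in large sparse networks the required coupling may grow with the size [2]. Keeping all phases close together is harder still, because small phase lags add up along paths. Near the in-phase state, the phases are given by the pseudoinverse of the network Laplacian applied to the frequencies. This relation underlies common criteria for synchronization and methods for optimizing it [3,4].

Delayed feedback [5] offers a way to act on the oscillators without changing their connections. Applied to each unit, it rescales the effective coupling and shifts the effective frequency [6]. Novičenko and Ratas [7] used the frequency shift to obtain exact in-phase synchrony at arbitrarily weak coupling, and gave an adaptive algorithm that finds the $N$ required delays. They also observed that a common gain and a common delay only rescale time, and so do not help. Their later work reverses the sign of the effective coupling [8].

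Here we study the range between one delay and $N$ delays. Suppose that only $m$ types of controller are available and that all phases must stay within a tolerance $\theta$. How large must $m$ be for the required coupling to be independent of $N$? For odd coupling functions on trees, the answer is exactly three. For arbitrary networks we reduce the $N$ delays of Ref. [7] to $O(\log\log N)$ when the coupling function is odd, and to $O(\log^*N)$ when the tolerance is sufficiently small for the given network.

The closest earlier problem is quantization. On a chain, the linearized question amounts to second-order sigma-delta modulation, for which two levels keep the state bounded [9]. Noise shaping on graphs [10,11] controls the reconstruction error of bandlimited signals, whereas we need the maximum norm of the potential of the error, in a nonlinear network. General rounding theorems [12,13] lose a logarithmic factor. We show that such a factor is unavoidable for any two delays, even if they are chosen after the frequencies are known, and that a few unevenly spaced delays remove it.

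Section II introduces the model and states the results. Section III treats trees, beginning with the lower bound. Section IV treats arbitrary topology, and Section V concludes. A rounding lemma is derived in the Appendix.

## II. Model description

### A. Phase model with few different controllers

Oscillator $i$ has a scalar output $s_i$ and receives the force $K_i[s_i(t-\tau_i)-s_i(t)]$. Let $T$ and $\Omega=2\pi/T$ be the period and frequency of a reference oscillator, and let $\omega_i$ be the deviation of the $i$th natural frequency from $\Omega$. To the first order retained in Ref. [7], the natural periods satisfy $\Omega(T_i-T)/T=-\omega_i$, and the phase model derived there reads

$$(1+K_iC)\dot\psi_i=\omega_i-K_iC\Omega\frac{\tau_i-T}{T}+\varepsilon\sum_j a_{ij}h_{ij}(\psi_j-\psi_i). \tag{1}$$

The constant $C\ne0$ is determined by the oscillator and by its input and output. The gains obey $1+K_iC>0$. All our statements concern Eq. (1).

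The network is connected and has $N\ge2$ nodes. Each weight $a_{ij}=a_{ji}$ is either zero or at least 1. The functions $h_{ij}$ are $C^2$, with $h_{ij}(0)=0$ and $h_{ij}'(0)=\eta>0$.

We say that the coupling is *odd* if all $h_{ij}$ equal one odd function $h$. In that case we fix $\theta_0\in(0,\pi)$ such that $\eta/2\le h'\le2\eta$ on $[-\theta_0,\theta_0]$. The Stuart–Landau network of Ref. [7] has $h=\sin$, and one can take $\theta_0=\pi/3$.

### B. Nearly in-phase regime

A *locked state* is a solution in which all phases advance at one constant rate $\nu$. Its *spread* is the length of the shortest arc containing all phases. If $h_{ij}'>0$ on every edge, the Jacobian is minus the Laplacian of a strongly connected weighted graph. Hence locked states of small spread are linearly stable, apart from the common phase shift.

Define $E_m(\theta)$ as the infimum of the numbers $E$ with the following property. Whenever $\varepsilon\eta\ge E\Delta$ and $|\omega_i|\le\Delta$ for all $i$, some choice of controllers with at most $m$ different pairs $(K_i,\tau_i)$ has a locked state of spread at most $\theta$. The pairs and their assignment may depend on the network and on the frequencies.

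Define $\bar E_m(\theta)$ in the same way, but with a common gain and with delays taken from an arithmetic progression of $m$ terms. The first term and the step are free.

**Theorem 1.** *Let the coupling be odd and $0<\theta\le\theta_0$. For every $m\ge2$ and $N\ge4m^2$ there is an unweighted tree with $N$ nodes and degrees at most $2m+1$ such that*

$$\bar E_m(\theta)\ge\frac{\lfloor\log_{2m}N\rfloor-1}{8(m-1)\,\theta}. \tag{2}$$

*For $m=2$ the same bound holds for $E_2(\theta)$.*

Thus $\theta\bar E_m$ can stay bounded on all trees only if $m$ is at least of order $\log N/\log\log N$.

**Theorem 2.** *Let the coupling be odd and $0<\theta\le\theta_0$. Up to absolute constant factors, the suprema over trees with $N$ nodes are*

$$\sup E_1\asymp\frac{N^2}{\theta},\qquad \sup E_2\asymp\frac{\log N}{\theta},\qquad \sup E_3\asymp\frac1\theta, \tag{3}$$

*provided $N\ge4$. The three delays can be taken in the form $\tau$, $\tau+\tau'$, $\tau+\sqrt2\,\tau'$.*

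**Theorem 3.** *Let the coupling be odd and $0<\theta\le\theta_0$. On every network,*

$$E_m(\theta)\le\frac{3\times10^4}{\theta}\qquad\text{for}\quad m=4\lceil\log_{3/2}\log_2N\rceil+3 .$$

Let $\log^*N$ be the number of times that $\log_2$ must be applied to $N$ to obtain a number not exceeding 1.

**Theorem 4.** *There is an absolute constant $A$ with the following property. For every network and all coupling functions as in Sec. II A, odd or not, there is $\theta_1>0$ such that*

$$E_m(\theta)\le\frac A\theta\qquad\text{for}\quad m\ge A\log^*N,\quad 0<\theta\le\theta_1 .$$

All upper bounds hold with any prescribed common gain $K\ne0$ such that $1+KC>0$.

### C. Electrical form of the locking equations

Put $\delta=\Delta/(\varepsilon\eta)$ and $\psi_i=\nu t-\delta\phi_i$. Equation (1) becomes

$$\mathcal L(\phi)_i:=\sum_j a_{ij}H_{ij}(\phi_i-\phi_j)=b_i-w_i, \tag{4}$$

where

$$H_{ij}(x)=\frac{h_{ij}(\delta x)}{\eta\delta},\qquad w_i=\frac{\omega_i}\Delta,\qquad b_i=\frac{(1+K_iC)\nu+K_iC\Omega(\tau_i-T)/T}{\Delta}.$$

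We call the values of $b_i$ *levels*. With $m$ different controllers there are at most $m$ levels. Conversely, any $m$ levels are realized with $\nu=0$, a common gain and $m$ delays. For a common gain, the level is an affine function of the delay.

For odd coupling, continue $h$ linearly outside $[-\theta_0,\theta_0]$. This does not affect states of spread at most $\theta_0$. Then $H$ is odd and $C^1$, with $1/2\le H'\le2$ everywhere. We call every such $H$ *admissible*. Equation (4) describes a resistor network with potentials $\phi_i$ and injected currents $b_i-w_i$.

Write $\operatorname{osc}\phi=\max\phi-\min\phi$. The spread is $\delta\operatorname{osc}\phi$, which gives two rules.

- If for every admissible $H$ and every $w\in[-1,1]^N$ some $m$-level solution has $\operatorname{osc}\phi\le B$, then $E_m\le B/\theta$.
- If some $w\in[-1,1]^N$ forces $\operatorname{osc}\phi\ge B$ for all admissible $H$ and all $m$-level solutions, then $E_m\ge B/\theta$.

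We may shift $b$ and $w$ by the same constant. We may also rescale $b$, $w$ and $\phi$ together, since this preserves admissibility.

Below, $L$ is the Laplacian, $L^\dagger$ is its pseudoinverse and $e_i$ are the unit vectors. Distances count edges, so the effective resistance between two nodes is at most their distance. We use the maximum principle and Thomson's principle [14]. Constants in $O(\cdot)$ are absolute unless stated otherwise.

We also need a standard property of $\sqrt2$.

**Lemma 1.** *Let $q$ run over the integers of a closed interval of length $Q\ge1$. Then the points $\sqrt2q\bmod1$ meet every closed arc of length $9/Q$.*

*Proof.* The continued fraction of $\sqrt2$ gives a reduced fraction $p/k$ with $Q/3<k\le Q$ and $|\sqrt2-p/k|<k^{-2}$. Any $k$ consecutive multiples of $\sqrt2$ therefore approximate, within $1/k$, all points of a shifted grid of spacing $1/k$. So they meet every closed arc of length $3/k$. ∎

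## III. Tree networks

Choose a root. Let $V_i$ be the subtree of node $i$, let $n_i=|V_i|$, and write $w(S)=\sum_{i\in S}w_i$. For odd coupling, Eq. (4) says that the flows

$$F_i=b(V_i)-w(V_i)$$

vanish at the root and satisfy

$$\phi_i-\phi_{i'}=H^{-1}(F_i/a_{ii'}), \tag{5}$$

where $i'$ is the parent of $i$. This increment has the sign of $F_i$ and modulus at most $2|F_i|$.

### A. Lower bound for two delays and for equally spaced delays

We prove Theorem 1. Like the tree examples of discrepancy theory [15], the proof follows an error down a tree. We follow two paths at once, which eliminates the freedom to choose the levels.

Let $k=\lfloor\log_{2m}N\rfloor-1$ and $\gamma=1/[4(m-1)]$. Give the root two children $x$ and $y$, each the top of a complete $2m$-ary tree of depth $k$. This uses at most $(2m)^{k+1}\le N$ nodes. Attach the remaining nodes to the root as a path.

Put $w=-1$ on $V_y$. For every non-leaf node of $V_x$, put $w=\gamma$ on $m$ of its $2m$ children. Put $w=0$ elsewhere.

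Suppose that the levels belong to $\{c,c+\sigma,\dots,c+(m-1)\sigma\}$ with $\sigma\ge0$. For $m=2$ this covers any two controllers.

If $\sigma<2\gamma$, the levels differ by less than $1/2$. Hence $F_y-F_x\ge n_x/2$, and $\phi_y-\phi_x\ge n_x/4\ge k\gamma/2$.

Now let $\sigma\ge2\gamma$. For nodes of $V_x$ at a given depth, $F_i+w_i$ is constant modulo $\sigma$. So two flows at that depth differ by a multiple of $\sigma$ if the nodes have equal $w$, and by at least $\gamma$ otherwise. In particular, unequal flows differ by at least $\gamma$.

Suppose that two non-leaf nodes $p,q\in V_x$ of equal depth satisfy $F_p-F_q\ge\gamma$. We claim that the same inequality holds for some child of $p$ and some child of $q$.

If not, there is a number $f$ such that the children of $p$ have flows at most $f$ and the children of $q$ have flows at least $f$. Pair the children of $p$ with those of $q$ so that paired nodes have equal $w$. A pair can have equal flows only if both equal $f$, and this is possible for only one of the two values of $w$. Therefore at least $m$ pairs differ by $\sigma$ or more. The total flow of the children of $q$ thus exceeds that of the children of $p$ by at least $m\sigma$. But this excess equals

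$$(F_q-F_p)+(b_p-b_q)+(w_q-w_p)\le-\gamma+(m-1)\sigma+\gamma<m\sigma,$$

a contradiction.

Start from two children of $x$ with different $w$, and apply the claim repeatedly. We obtain two downward paths of $k$ edges whose flows differ by at least $\gamma$, in the same direction, at every depth. By Eq. (5), the potentials at their ends differ by at least $k\gamma/2$. This proves (2). ∎

### B. Three delays

We prove that three levels give $\operatorname{osc}\phi=O(1)$ on every tree. The obstruction above was that the flow into a subtree is confined to a lattice. With the levels $0$, $1$, $\sqrt2$, the flow into a large subtree can be made very small.

Let $n_0=10^6$. If $N<n_0$, one level equal to the mean of $w$ gives $|F_i|\le2N$ and $\operatorname{osc}\phi\le4N^2$, so assume $N\ge n_0$. Shift and rescale so that $w_i\in[0.45,0.55]$. Shift again, by at most $1/N$, so that $\sum_iw_i-\sqrt2\lfloor N/20\rfloor$ is an integer. Now $w_i\in[0.44,0.56]$. We use the levels $0,1,\sqrt2$.

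**Decomposition.** We use a form of the heavy-path decomposition [16]. Call a node *large* if $n_i\ge n_0$. Each node having a large child marks one child with the largest subtree. The marked edges divide the large nodes into downward paths, called *chains*. The top node of a chain is its *head*.

A head other than the root has a marked sibling whose subtree is at least as large. Consequently, along any downward path, each head has at most half the subtree size of the preceding head.

The *cell* of a large node consists of that node and the subtrees of its non-large children. The last cell of a chain is a whole subtree and has at least $n_0$ nodes.

**Step 1: flows at the heads.** To each head $r$ we assign a flow $F_r$ and an integer quota $q_r$, the number of nodes of $V_r$ that will receive $\sqrt2$. We require

$$F_r+w(V_r)-\sqrt2q_r\in\mathbb Z,\qquad |F_r|\le\frac9{\sqrt{n_r}},\qquad\Big|\frac{q_r}{n_r}-\frac1{20}\Big|\le\frac4{\sqrt{n_r}}. \tag{6}$$

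At the root take $F_r=0$ and $q_r=\lfloor N/20\rfloor$.

Suppose that $r$ has been treated. List the heads attached to its chain from top to bottom, and remove their subtrees from $V_r$ one at a time. Let the remainder have $n$ nodes and quota $\lambda n$. We maintain $|\lambda-1/20|\le4n^{-1/2}$.

For the next head $c$, the subtree of its marked sibling is still intact, so $n\ge2n_c$. Choose $q_c=\lambda n_c+z$, where $z\in[0,\sqrt{n_c}]$ if $\lambda\ge1/20$ and $z\in[-\sqrt{n_c},0]$ otherwise. By Lemma 1, we can meet the first two conditions of (6) with either sign of $F_c$. Choose the sign opposite to the sum of the flows already assigned to heads attached to this chain. The third condition holds because

$$\Big|\frac{q_c}{n_c}-\frac1{20}\Big|\le\frac4{\sqrt{2n_c}}+\frac1{\sqrt{n_c}}\le\frac4{\sqrt{n_c}}.$$

The density of the remainder moves in the direction of $1/20$ by $|z|/(n-n_c)\le(n-n_c)^{-1/2}$. So the bound on $\lambda$ persists.

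At the end, the remainder is the union of the cells of the chain. It has at least $n_0$ nodes, so its quota lies between zero and one tenth of its size. All partial sums of the flows $F_c$ have modulus at most $0.009$.

**Step 2: steering along a chain.** Set $\phi=0$ at the root and process the chains from the top down. Number the nodes of a chain $1,\dots,l$. The flow $F_1$ was assigned in Step 1, and Eq. (5) determines $\phi_1$. For $k<l$, conservation of flow requires

$$F_{k+1}=F_k-y_k,\qquad y_k=f_k+\sum_{i\in\text{cell }k}(b_i-w_i). \tag{7}$$

Here $f_k$ is the total flow of the heads attached to node $k$, so $|f_k|\le0.018$.

Start with level 0 throughout the cell and raise its nodes one at a time. A raised node receives $\sqrt2$ while the quota of the chain lasts, and 1 afterwards. In this process $y_k$ goes from below $-0.4$ to above $0.4$ in steps of at most $\sqrt2$. We can therefore stop with $0.4\le|y_k|\le2$ and with either sign. Choose the sign by the following sigma-delta type rule.

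- If $\phi_k\ge0$, take $y_k>0$ when $F_k>-2$, and $y_k<0$ otherwise.
- If $\phi_k<0$, take $y_k<0$ when $F_k<2$, and $y_k>0$ otherwise.

Equations (7) and (5) then give $F_{k+1}$ and $\phi_{k+1}$.

The rule preserves $|F_k|\le4$. When $\phi_k\ge0$, it gives $F_{k+1}\le\max(F_k-0.4,0)$. A run of nonnegative potentials that follows a negative one therefore starts below 8 and rises by at most $2(3.6+3.2+\dots+0.4)=36$. A run that starts at the head does not rise, since $|F_1|\le0.009$. Negative runs behave symmetrically. Thus

$$|\phi_k|\le\max(|\phi_1|,44),\qquad 1\le k\le l. \tag{8}$$

**Step 3: closing a chain.** Let the last cell $S$ have $n$ nodes, let the earlier cells have $n'$ nodes in total, and let $q$ be the unused quota. To realize $F_l$, we must give $\sqrt2$ to $q$ nodes of $S$ and give 1 to

$$p=F_l+w(S)-\sqrt2q$$

other nodes. By (7) and the first condition of (6), $p$ is an integer.

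If $q>0$, every node raised in the earlier cells received $\sqrt2$. Summing (7) shows that there were at least $(0.44n'-4.02)/\sqrt2\ge0.3n'-3$ such nodes. Hence $q\le n/10+3$, which also holds if $q=0$. Since $n\ge n_0$,

$$p\ge0.44n-4-\sqrt2(n/10+3)\ge0,\qquad p+q\le0.56n+4\le n.$$

The last cell can therefore be labeled. By induction from the bottom of the tree, all prescribed flows are the actual flows.

**Step 4: the total potential.** By (6), the edge above a head $c$ changes $\phi$ by at most $18n_c^{-1/2}$. Along a downward path these changes sum to less than 1. With (8), this gives $|\phi|\le45$ at all large nodes.

Any other node is fewer than $n_0$ edges below a large node, and each of those edges carries a flow of modulus less than $n_0$. Thus $|\phi|\le45+2n_0^2$ everywhere, and $E_3=O(1/\theta)$.

### C. The remaining bounds

**Two levels.** For $N\ge n_0$, repeat the construction with levels $0,1$ and no quotas, shifting $w$ so that its sum is an integer. Each head $c$ other than the root has one flow in $(-1,0]$ and one in $(0,1]$ with $F_c+w(V_c)\in\mathbb Z$. In Step 2, treat the change from the first to the second as one more raising operation. Both signs of $y_k$ remain available, and Step 3 applies with $q=0$.

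Now $|F_1|\le1$. The edge above a head adds at most 2 to $|\phi|$, and the initial run adds at most $2(0.6+0.2)$. A downward path meets at most $\log_2N$ heads, so $E_2=O(\theta^{-1}\log N)$. Theorem 1 gives the matching lower bound for $N\ge16$.

**One level.** The upper bound $4N^2$ was noted above. For the lower bound, take an unweighted path with $w=-1$ on its first $\lfloor N/2\rfloor$ nodes, $w=1$ on its last $\lfloor N/2\rfloor$ nodes, and $w=0$ on the middle node, if any. The level must be zero. The $k$th edge carries the flow $\min(k,N-k)$, always in the same direction, so $\operatorname{osc}\phi\ge\frac12\lfloor N^2/4\rfloor$.

**A constant lower bound.** On an unweighted path with $N\ge4$, let $w$ take all four values $\pm1,\pm1/3$. With at most three levels, some node has $|b_i-w_i|\ge1/3$. Equation (4) then gives $\operatorname{osc}\phi\ge1/12$. This bounds $E_3$ from below, and also $E_2$ for $N<16$. Theorem 2 follows. ∎

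## IV. Networks of arbitrary topology

In a network with cycles the flows cannot be prescribed independently. We instead build the levels in stages, maintaining

$$\mathcal L(\phi)=b-w+r, \tag{9}$$

where $r$ is a residual. Once $r$ is supported on one node, we absorb it into $b$ at the price of one extra level.

The cube of a connected graph has a Hamiltonian path [17]. We can therefore number the nodes so that consecutive nodes are at distance at most 3.

For $j\ge1$, let $g_j$ be the power of two in $[2j^2,4j^2)$. Since $\sum_j1/g_j<1$, we can successively choose disjoint residue classes modulo $g_1,g_2,\dots$. Let $S_j$ be the set of nodes in the $j$th class, and let $S_0$ be the set of all nodes. Stage $j$ will change levels only on $S_j$.

### A. Rounding by energy minimization

Connect some nodes to a fictitious ground through linear conductances, which we call *leaks*. Let $M\ne0$ be the diagonal matrix of leaks, and let

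$$\rho=\max_i\,[(L+M)^{-1}]_{ii}$$

be the largest resistance to ground. The next lemma combines the single-flip stability condition of the Coulomb glass [18] with the maximum principle.

**Lemma 2.** *Let $H$ be admissible, let $\phi\in\mathbb R^N$, and let $r$ be supported on a set $S$, with $|r_i|\le\alpha$. There are a vector $d$, equal to $\pm\alpha$ on $S$ and zero elsewhere, and a vector $\xi$ such that*

$$\mathcal L(\phi+\xi)-\mathcal L(\phi)+M\xi=d-r,\qquad\|\xi\|_\infty\le2\alpha\rho. \tag{10}$$

*Proof.* Since $H$ is odd, the left side is the gradient of a function $U(\xi)$. Its Hessian is at least $(L+M)/2$. So the equation has a unique solution $\xi=\nabla U^*(d-r)$, where the Legendre transform $U^*$ has Hessian at most $2(L+M)^{-1}$.

Choose the signs of $d$ to minimize $U^*(d-r)$. If $d_i=\alpha$, reversing this sign cannot lower $U^*$. Hence $0\le-2\alpha\xi_i+4\alpha^2\rho$, that is, $\xi_i\le2\alpha\rho$.

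Suppose that $\max\xi>0$, and sum the equation over the nodes where the maximum is attained. The left side is strictly positive, because the network is connected and $M\ne0$. One of these nodes therefore has $d_i>r_i$, which forces $d_i=\alpha$. Thus $\max\xi\le2\alpha\rho$. The minimum is treated in the same way. ∎

Replacing $(\phi,b,r)$ by $(\phi+\xi,\,b+d,\,-M\xi)$ preserves (9) and moves the residual onto the leaks.

### B. Doubly logarithmic number of delays

We prove Theorem 3. Set

$$k_j=\lceil(3/2)^j\rceil,\qquad n_j=2^{k_j+3},\qquad\alpha_0=1,\qquad\alpha_{j+1}=2^{-k_j}\alpha_j.$$

Start from $\phi=b=0$ and $r=w$. Before stage $j\ge0$, the residual will be supported on $S_j$ and bounded by $\alpha_j$.

Write $g=g_{j+1}$ and suppose that $gn_j\le N$. Put a leak $1/(gn_j^2)$ on each node of $S_{j+1}$. Every node has $n_j$ leaks within distance $3gn_j$. Sending a current $1/n_j$ along a shortest path to each of them, Thomson's principle gives

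$$\rho\le3gn_j+gn_j=4gn_j.$$

Apply Lemma 2 with $S=S_j$. The new residual lies on $S_{j+1}$ and is bounded by $8\alpha_j/n_j=\alpha_{j+1}$. Since $\alpha_j\le2^{2-2(3/2)^j}$, the potential changes by at most

$$8\alpha_jgn_j\le2^{11}(j+1)^2\,2^{-(3/2)^j}. \tag{11}$$

Let $J$ be the first index with $g_{J+1}n_J>N$, so that $J\le\lceil\log_{3/2}\log_2N\rceil$. At stage $J$, use a unit leak at a single node. Then $\rho\le N$, so the bound (11) still holds. The final residual lies on that node.

The right sides of (11) sum to less than $1.5\times10^4$, so $\operatorname{osc}\phi\le3\times10^4$. The sets $S_1,\dots,S_J$ are disjoint. Apart from one node, every level is therefore $\pm1$ plus one of $0,\pm\alpha_1,\dots,\pm\alpha_J$. This gives at most $4J+3$ levels. ∎

### C. Reusing the delays at many scales

We prove Theorem 4, first for the linear equation $L\phi=b-w$. In Sec. IV B every stage needed new levels. We now produce a tiny current as the total of many larger levels that nearly cancel, so that one set of levels serves exponentially many stages.

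**Well-separated nodes.** For $R=2^j$, choose a nonempty set $P=P_j$ maximizing $R^{-|P|}\det L^{(P)}$. Here $L^{(P)}$ is $L$ with the rows and columns of $P$ deleted, and the empty determinant is 1. This is a maximal-volume selection [19]. By Cramer's rule, adding a node to $P$ multiplies the determinant by its resistance to $P$. Maximality therefore gives two facts.

- Every node has resistance at most $R$ to $P$. Hence leaks $1/R$ on $P$ give $\rho\le2R$.
- If $|P|\ge2$, every $p\in P$ has resistance at least $R$ to $P\setminus\{p\}$. In particular, $R<N$.

Suppose that $|P|\ge2$. Let $u_p$ be harmonic outside $P$, equal to 1 at $p$ and to 0 on the rest of $P$. Then $u_p\ge0$ and $\sum_pu_p=1$. For distinct $p,q\in P$, the numbers $c_{pq}=-(Lu_p)_q$ are symmetric and nonnegative, and

$$\sum_{q\ne p}c_{pq}\le\frac1R. \tag{12}$$

No edge carries more than this total current, so

$$u_p(i)\ge1-\frac{\operatorname{dist}(i,p)}R. \tag{13}$$

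**Composite switches.** We use the following lemma, proved in the Appendix.

**Lemma 3.** *Let $Z$ be a sequence of $k\ge3$ distinct nodes, with consecutive distances at most $D$. Let $x$ be an integer with $|x|\le2k$. There is an integer vector $X$ supported on $Z$, with sum $x$ and entries in $[-4,4]$, such that*

$$\operatorname{osc}L^\dagger\Big(X-\frac xk\mathbf 1_Z\Big)=O(D\log k).$$

Let $j_0$ be a sufficiently large absolute constant. For $j\ge j_0$, redefine $\alpha=\alpha_j=2^{-j}j^{-2}$, and take any amplitude

$$2^{-j}\le\kappa_j\le j^{-6}. \tag{14}$$

Put $k=\lfloor R/j^3\rfloor$. For each $p\in P$, choose $kg_j$ consecutively numbered nodes including $p$, and let $Z_p$ be the $k$ members of $S_j$ among them. They lie within distance $12R/j$ of $p$. By (13), $u_p>1/2$ on $Z_p$. So the sets $Z_p$ are disjoint, and $Z_p$ contains no point of $P\setminus\{p\}$.

Fix an integer $s$ with $|s|\le11$, and note that $|s|\alpha\le\kappa_j$. Lemma 1 gives integers $y\in[0,k]$ and $x\in[-2k,2k]$ such that $t=\kappa_j(\sqrt2y-x)$ satisfies

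$$|t-s\alpha|\le9\kappa_j/k=O(\alpha/j).$$

Apply Lemma 3 on $Z_p$ to $x$ and to $y$, with $D=3g_j$, obtaining $X$ and $Y$. Set $d_{p,s}=\kappa_j(\sqrt2Y-X)$. This vector has sum $t$. The potential $f=L^\dagger(d_{p,s}-te_p)$ obeys

$$\operatorname{osc}f\le O(\kappa_jg_j\log k)+|t|\cdot\frac{12R}j=O(j^{-3}).$$

The second term accounts for moving the uniform current $(t/k)\mathbf 1_{Z_p}$ to $p$.

Let $\xi_{p,s}=f-\sum_{q\in P}f(q)u_q$. It is bounded by $\operatorname{osc}f$, vanishes on $P$, and is harmonic outside $P\cup Z_p$. Since $u_p>1/2$ on $Z_p$, the maximum principle gives

$$|\xi_{p,s}|\le O(j^{-3})\,u_p. \tag{15}$$

We can now write

$$d_{p,s}=s\alpha e_p+L\xi_{p,s}+z_{p,s}, \tag{16}$$

where $z_{p,s}$ is supported on $P$ and has sum $t-s\alpha$. At $q\in P\setminus\{p\}$, Eq. (15) yields

$$|z_{p,s}(q)|=|(L\xi_{p,s})_q|\le O(j^{-3})\,c_{pq}.$$

By (12) and the value of the sum, $|z_{p,s}(p)|=O(\alpha/j)$. For large $j_0$ we conclude that

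$$\|z_{p,s}\|_1\le\frac\alpha4,\qquad\sum_{q\in P}\max_s|z_{q,s}(p)|\le\frac\alpha4. \tag{17}$$

Thus the nodes of $Z_p$ act together as a switch at $p$ with step $\alpha$ and a small error.

**One stage.** Suppose that (9) holds with $r$ supported on $P_j$ and $\|r\|_\infty\le10\alpha_j$. Put leaks $1/(2R)$ on $P_{j+1}$, so that $\rho\le4R$. Choose integers $s_p\in[-11,11]$ to minimize $v^T(L+M)^{-1}v$, where

$$v=\sum_{p\in P}(s_p\alpha e_p+z_{p,s_p})-r.$$

Let $\zeta=(L+M)^{-1}v$ and $B=\|\zeta\|_\infty$. Assume that $B=\max\zeta>0$; the case of a negative extremum is symmetric.

As in Lemma 2, the maximum is attained at a node $p$ with $v_p>0$, and necessarily $p\in P$. By (17), $s_p\ge-10$, so $s_p$ can be lowered by one. This changes $v$ by $-\alpha e_p$ plus a vector of $\ell_1$ norm at most $\alpha/2$. All entries of $(L+M)^{-1}$ are bounded by $\rho$, so minimality gives

$$0\le-2\alpha B+\alpha B+(3\alpha/2)^2\cdot4R.$$

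Hence $B\le9\alpha R=9/j^2$.

Add $\sum_pd_{p,s_p}$ to $b$, and add $\zeta+\sum_p\xi_{p,s_p}$ to $\phi$. By (16), Eq. (9) holds with the new residual $-M\zeta$. This residual is supported on $P_{j+1}$ and bounded by $4.5\alpha_j\le10\alpha_{j+1}$. By (15) and $\sum_pu_p=1$, the potential has changed by $O(j^{-2})$.

**Start and end.** Start from $\phi=0$, let $b_i$ be a multiple of $2\alpha_{j_0}$ nearest to $w_i$, and put $r=w-b$. Apply Lemma 2 on all nodes, with $\alpha=\alpha_{j_0}$ and leaks $2^{-j_0}$ on $P_{j_0}$. This uses $O(1)$ levels, changes $\phi$ by $O(1)$, and leaves a residual on $P_{j_0}$ bounded by $4\alpha_{j_0}$.

Run the stages $j=j_0,j_0+1,\dots$ until $P_j$ is a single node. This happens at the latest when $2^j\ge N$. Absorbing the last residual gives $L\phi=b-w$ with $\operatorname{osc}\phi\le B_0$, an absolute constant.

It remains to choose the amplitudes. Put $j_{l+1}=\lfloor2^{j_l/6}\rfloor$, and take $\kappa_j=2^{-j_l}$ for $j_l\le j<j_{l+1}$. Condition (14) holds, and only $O(\log^*N)$ amplitudes occur. After the start, each node is changed in at most one stage, by one of 81 multiples of the amplitude. The total number of levels is therefore $O(\log^*N)$.

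**Return to the nonlinear model.** Consider the map

$$\phi'\mapsto\phi-L^\dagger[\mathcal L(\phi')-L\phi']$$

on the cube $\|\phi'-\phi\|_\infty\le1$. The bracket is bounded by $\delta$ times a constant depending only on the network and the functions $h_{ij}$. So there is $\delta_1>0$, independent of $w$, such that the map preserves the cube for $\delta\le\delta_1$. By Brouwer's theorem it has a fixed point.

At that point, $\mathcal L(\phi')$ differs from $b-w$ by a constant vector. We add this constant to all levels, which does not change their number. Since $\operatorname{osc}\phi'\le B_0+2$, we obtain $E_m(\theta)\le(B_0+2)/\theta$ for all sufficiently small $\theta$. ∎

## V. Conclusions

Exact in-phase synchrony requires $b=w$ in Eq. (4), and hence as many different controllers as there are different natural frequencies. In this sense the scheme of Ref. [7] cannot be improved. Once a small spread is allowed, almost all of the individual tuning becomes unnecessary, at a coupling strength proportional to $\Delta/\theta$ and independent of the network size.

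For odd coupling on trees, three delays achieve this and two do not. On arbitrary networks, $O(\log\log N)$ delays suffice for odd coupling, and $O(\log^*N)$ suffice for general coupling when the tolerance is small enough for the given network. Equally spaced taps of a delay line are much less efficient, since at least of order $\log N/\log\log N$ of them may be needed.

Our constructions use the frequencies and the topology, so they do not have the black-box character of the adaptive algorithm in Ref. [7]. Their constants are large and have not been optimized. We have not determined whether a bounded number of delays, possibly three, suffices on every network.

## Appendix: Derivation of Lemma 3

For a real matrix $Q$, let $\operatorname{herdisc}Q$ be the maximum, over submatrices $Q'$ formed by a subset of the columns, of $\min\|Q'\chi\|_\infty$, where $\chi$ has entries $\pm1$. We use two published results.

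1. For every vector $t$ with entries in $[0,1]$ there is a vector $\beta$ with entries in $\{0,1\}$ such that $\|Q(\beta-t)\|_\infty\le\operatorname{herdisc}Q$ [12].
2. If $Q$ has at most $k$ rows and at most $k$ columns, with $k\ge2$, and every $n\times n$ minor has modulus at most $D^n$ for all $n$, then $\operatorname{herdisc}Q=O(D\log k)$ [13, Corollary 1.2].

Write $Z=(i_1,\dots,i_k)$ and ground $i_1$. Let $\Gamma$ be the oriented node–edge incidence matrix without the row of $i_1$, and let $W$ be the diagonal matrix of edge weights. The grounded Laplacian is $L_0=\Gamma W\Gamma^T$.

We first show that all minors of $L_0^{-1}\Gamma$ have modulus at most 1. By Cramer's rule, the minor of $L_0^{-1}\Gamma W$ with rows $I$ and columns $J$ equals

$$\pm\det(\Gamma W\Theta)/\det L_0,$$

where $\Theta$ is $\Gamma^T$ with its columns $I$ replaced by the unit vectors of the edges $J$. Both $\Gamma$ and $\Theta$ are totally unimodular. The Cauchy–Binet formula, with $F$ running over sets of $N-1$ edges, gives

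$$|\det(\Gamma W\Theta)|\le\sum_F|\det\Gamma_F|\prod_{e\in F}a_e=\det L_0.$$

Dividing the columns by the weights $a_e\ge1$ preserves the bound.

Let the $l$th column of $Q$, for $1\le l<k$, list the potentials on $Z$ produced by the current $e_{i_l}-e_{i_{l+1}}$. Apart from the zero entry at $i_1$, it is a signed sum of at most $D$ columns of $L_0^{-1}\Gamma$, restricted to $Z$. By multilinearity, the $n\times n$ minors of $Q$ have modulus at most $D^n$.

Let $t_l$ be the fractional part of $lx/k$. The two cited results give $\beta_l\in\{0,1\}$ with $\|Q(\beta-t)\|_\infty=O(D\log k)$. Set

$$X=\frac xk\mathbf 1_Z+\sum_{l=1}^{k-1}(\beta_l-t_l)(e_{i_l}-e_{i_{l+1}}).$$

The partial sums of $X$ along $Z$ are integers, its total is $x$, and its entries have modulus at most 4. The potential of $X-(x/k)\mathbf 1_Z$ equals $Q(\beta-t)$ on $Z$ and is harmonic elsewhere. The maximum principle completes the proof. ∎
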